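\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\AR}{\mathsf{AR}}
\newcommand{\SR}{\mathsf{SR}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vph}{\varphi}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sign}{sign}

\title{When does latent structure remove the robustness tradeoff?\\ Sharp conditions on the feature map and the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
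Javanmard and Mehrabi proved that the tradeoff between standard and robust accuracy disappears for features $x=\vph(Wz)\in\R^d$ with a Gaussian latent vector $z$, provided that $\vph'\ge c>0$ and the adversary's $\ell_p$ budget satisfies $\eps d^{1/2-1/p}=o(\smin(W))$. We determine how far these assumptions can be weakened. For strictly increasing $\vph$, their singular value condition removes the tradeoff for all weight matrices with unit rows if and only if $\E[\vph'(g)^{-q}]<\infty$, where $g$ is standard normal and $1/p+1/q=1$. This holds for $\tanh$ and fails for $\mathrm{erf}$ and $t^3$. When it fails, we construct models that meet the singular value condition, but in which every nearly Bayes-optimal classifier has adversarial risk tending to one and no classifier is more robustly accurate than a constant. Under a mild regularity assumption we then find the necessary and sufficient replacement for the condition, which involves both extreme singular values. For the cubic map and Euclidean perturbations of size one, $\smin(W)$ has to grow faster than $d^{3/14}$, and this exponent is sharp.
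\end{abstract}

\section{Introduction}
Classifiers that are trained to resist small perturbations of their input tend to lose accuracy on clean data. For some distributions this loss is unavoidable, whatever the sample size and the training method \cite{tsipras,dobriban}. It is therefore important to know which features of a distribution make the two goals compatible.

Javanmard and Mehrabi \cite{JM} identified low-dimensional latent structure as one such feature. In their model the label depends on a vector $z\in\R^k$, through a Gaussian mixture or a generalized linear model, and the learner sees $x=\vph(Wz)\in\R^d$. They assume that the entrywise map $\vph$ has derivative at least $c>0$. For an adversary with $\ell_p$ budget $\eps$, $p\ge2$, they prove that the Bayes-optimal classifier loses a vanishing amount of accuracy under attack whenever
\begin{equation}\label{eq:JM}
\tau:=\frac{\eps\, d^{\frac12-\frac1p}}{\smin(W)}\longrightarrow0 .
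\end{equation}

The assumption $\vph'\ge c$ excludes every bounded feature map, and so every model of bounded pixel intensities. It also excludes $\tanh$, for which the simulations in \cite{JM} show the same behavior as for the identity. One might expect the assumption to be a convenience: any strictly increasing $\vph$ keeps all the information in $z$, and the usual maps are nearly flat at only a small fraction of the coordinates. This leads to the question of the present paper:
\begin{quote}
\emph{(*) For which feature maps does condition \eqref{eq:JM} remove the tradeoff, and what has to replace it for the others?}
\end{quote}
The answer separates maps that look alike. Condition \eqref{eq:JM} is enough for $\tanh$, while for $\mathrm{erf}$ it is compatible with the total failure of every classifier.

\subsection{Summary of contributions}
We treat both classification settings of \cite{JM} and all $p\in[2,\infty]$, with $1/p+1/q=1$. The rows of $W$ have unit norm unless stated otherwise. Our lower bounds hold for all classifiers, including those that know the data distribution.
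\begin{itemize}
\item For an arbitrary strictly increasing $\vph$, condition \eqref{eq:JM} guarantees a vanishing tradeoff if and only if $\E[\vph'(g)^{-q}]<\infty$ for $g\sim\normal(0,1)$. If this moment is finite, \eqref{eq:JM} cannot be relaxed. If it is infinite, the tradeoff can be complete however fast $\tau$ tends to zero (Theorem~\ref{thm:moment}). We also give the exact criterion for rows of arbitrary norm (Corollary~\ref{cor:rows}).
\item For regular maps we find the sharp condition in terms of $\tau$ and the condition number $\kappa$ of $W$. It is given by a one-dimensional variational problem (Theorem~\ref{thm:cond}), whose threshold we compute for power and probit maps (Corollary~\ref{cor:table}).
\item For power maps we find the sharp condition in terms of the three parameters $\eps$, $d$ and $\smin(W)$ used in \cite{JM} (Theorem~\ref{thm:power}). For $\vph(t)=t^3$, $p=2$ and $\eps=1$, the requirement $\smin(W)\gg1$ becomes $\smin(W)\gg d^{3/14}$.
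\end{itemize}

\subsection{Related work}
The closest work is \cite{JM}. Its conditions are sufficient ones, and its lower bound (Proposition 3.2 there) concerns one fixed classifier. Later papers derive precise asymptotics for linear classifiers on structured Gaussian features and linear latent models \cite{tanner,vilucchio}, certificates for data that a locally Lipschitz encoder maps close to a Gaussian mixture \cite{emman}, and nonparametric rates for the excess of adversarial risk over the Bayes risk \cite{zhang}. Fawzi et al.\ \cite{fawzi} bound the robustness of all classifiers under a generative model. Their bound uses the modulus of continuity of the generator, which for Lipschitz $\vph$ scales with $\smax(W)$, whereas our attacks have budgets far below $\smin(W)$. The worst-case stability of inverting a ReLU or clipping layer is studied in \cite{puthawala,freeman}. Worst-case stability does not decide (*), since neither $\tanh$ nor $\mathrm{erf}$ has a Lipschitz inverse. We know of no earlier necessary and sufficient condition on $\vph$ for this problem.

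Several of our tools are borrowed. Bounding robust accuracy by a multiple of the standard error goes back to \cite{tsipras}, lower bounds by coupling to \cite{bhagoji,pydi}, and robust classification of separated sets to \cite{yang}. Our upper bounds use pointwise gradients in the sense of Haj\l asz \cite{hajlasz}. Our attacks control the flow of a vector field through its Gaussian divergence, as in \cite{cruzeiro}. The variational problem is the dual form of a $K$-functional from interpolation theory \cite{bergh}.

\section{Problem Formulation}
We recall the setting of \cite{JM} and define the two extreme behaviors of the tradeoff.

\smallskip\noindent{\bf Notations.} Fix $p\in[2,\infty]$ and let $q\in[1,2]$ be its conjugate. Let $g\sim\normal(0,1)$, with density $\gamma$ and distribution function $\Phi$. For a function $f$ on $\R$, $\|f\|_r$ is its norm in $L^r(\gamma)$. Vector norms are written $\|\cdot\|_{\ell_r}$, and $B_\eps(x)$ is the closed $\ell_p$ ball. We write $\id$ for the identity function and $\TV$ for the total variation distance between the laws of two random vectors. Constants $c,C>0$ may change from line to line. They depend only on $p$ and the label model, and also on $\vph$ in results that assume a regular or a specific map.

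\subsection{Adversarial setting}
A classifier is a Borel function $h:\R^d\to\{\pm1\}$. Its standard and adversarial risks are
\[
\SR(h)=\prob\big(h(x)\ne y\big),\qquad
\AR(h)=\prob\big(h(x')\neq y\text{ for some }x'\in B_\eps(x)\big).
\]
The second event is analytic, hence measurable after completion. The difference $\AR(h)-\SR(h)$ is the boundary risk.

\subsection{Data generative model}
The features are $x=\vph(Wz)$, where $W\in\R^{d\times k}$ has full column rank and $\vph:\R\to\R$ is strictly increasing. The derivative $\vph'$ exists and is finite almost everywhere. We normalize the rows of $W$ to have unit Euclidean norm, as in the example following Theorem 3.1 of \cite{JM}.

The label depends on $z$ through the score $s=\beta^\sT z$, where $\beta$ is a unit vector. The vector $z-s\beta$ is standard Gaussian on $\beta^\perp$ and independent of $(s,y)$. The law of $(s,y)$ does not change with the dimensions and is one of the following.
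\begin{itemize}
\item {\bf Gaussian mixture model.} Both labels have positive probability, and $s\,|\,y\sim\normal(y\mu_0,1)$ with $\mu_0>0$.
\item {\bf Generalized linear model.} We have $s\sim\normal(0,1)$, and $\prob(y=1|s)$ is a strictly increasing function of $s$ that takes the value $1/2$.
\end{itemize}
An \emph{instance} is a triple $(W,\beta,\eps)$ with $\eps>0$. Its two main parameters are $\tau$, defined in \eqref{eq:JM}, and $\kappa=\smax(W)/\smin(W)$. Limits are taken along sequences of instances.

\subsection{Optimal classifiers and the size of the tradeoff}
Let $\eta(s)=\prob(y=1|s)$ and let $b$ solve $\eta(b)=1/2$. Since $x$ determines $z$, the Bayes-optimal prediction is $\sign(s-b)$. The Bayes risk and the risk of the best constant classifier are
\[
R^*=\E\min\{\eta(s),1-\eta(s)\},\qquad R_0=\min\{\prob(y=1),\prob(y=-1)\}>R^* .
\]
We measure the price of robustness by
\[
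\Delta=\inf_h\AR(h)-R^*\in[0,R_0-R^*].
\]
The tradeoff \emph{vanishes} if $\Delta\to0$. Equivalently, some classifiers have standard risk tending to $R^*$ and boundary risk tending to zero. The tradeoff is \emph{complete} if, uniformly over all classifiers,
\begin{equation}\label{eq:complete}
1-\AR(h)\le\frac{1-R_0}{R_0-R^*}\,\big(\SR(h)-R^*\big)+o(1).
\end{equation}
In that case $\SR(h)\to R^*$ forces $\AR(h)\to1$. Substituting $\SR(h)\le\AR(h)$ in \eqref{eq:complete} gives $\AR(h)\ge R_0-o(1)$, so $\Delta$ tends to its largest possible value. Moreover, $\AR(h)\to R_0$ forces $\SR(h)\to R_0$.

\section{Main results}
We first characterize the maps for which \eqref{eq:JM} is enough, and then find the conditions that the other maps require.

\subsection{The exact condition on the feature map}
Define
\[
J=\|1/\vph'\|_q=\big(\E[\vph'(g)^{-q}]\big)^{1/q}\in(0,\infty].
\]

\begin{thm}\label{thm:moment}
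Let $\vph$ be strictly increasing.
\begin{itemize}
\item[(a)] Every instance satisfies $\Delta\le C(J\tau)^{1/3}$.
\item[(b)] For any sequence $\tau_j>0$ there are instances with $\tau=\tau_j$, $\smin(W)\to\infty$ and $d/k\to\infty$ that have the following properties. If $\liminf J\tau_j>0$, then $\liminf\Delta>0$. If $J\tau_j\to\infty$, and in particular if $J=\infty$, then the tradeoff is complete.
\end{itemize}
Hence condition \eqref{eq:JM} guarantees a vanishing tradeoff if and only if $J<\infty$.
\end{thm}
The proof is given in Section~\ref{sec:pf-moment}. The theorem replaces the minimum of $\vph'$ by its Gaussian power mean of order $-q$, and shows that nothing weaker will do.

\medskip\noindent{\bf Example.} For $\tanh$, the logistic sigmoid, $\arctan$ and softplus, $1/\vph'$ grows at most exponentially, so $J<\infty$ for all $p$. For $\vph(t)=\sign(t)|t|^a$ with $a>0$, we have $J<\infty$ exactly when $a<2-1/p$. For $\vph(t)=\Phi(\lambda t)$ with $\lambda>0$, we have $J<\infty$ exactly when $\lambda^2<1-1/p$. Thus $t^3$, $\Phi$ and $\mathrm{erf}$ fail for all $p$.

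\medskip
The weight matrix in part (b) is simple. We write $z=(s,\xi)$ with $\xi\in\R^n$, and let $Wz$ consist of many copies of
\begin{equation}\label{eq:base}
W_0z=\Big(s\sin\alpha-\frac{\cos\alpha}{\sqrt n}\sum_{i=1}^n\xi_i,\ \ \xi_1,\ \dots,\ \xi_n\Big).
\end{equation}
To read $s$ from the first entry, a classifier has to know the sum of all the others. The adversary changes this sum using the few entries at which $\vph$ is flat, while leaving the law of $\xi$ almost unchanged. The classifier can then neither ignore those entries nor detect the change.

The results of \cite{JM} do not restrict the row norms. The exact criterion in that generality is as follows.
\begin{coro}\label{cor:rows}
Let $\vph$ be strictly increasing, and allow the rows of $W$ to have arbitrary norms. Then \eqref{eq:JM} guarantees a vanishing tradeoff if and only if $\sup_{r>0}\E[\vph'(rg)^{-q}]<\infty$.
\end{coro}

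When $\vph'\ge c$, the robust classifier in \cite{JM} is exactly Bayes-optimal. The one behind Theorem~\ref{thm:moment}(a) gives up a vanishing amount of standard accuracy. For bounded maps such as $\tanh$ this cannot be avoided.
\begin{propo}\label{prop:bayes}
Let $\vph$ be bounded and strictly increasing, and let $p=2$. There are instances with $\eps=1$, $\kappa=1$ and $\tau\to0$ on which every classifier with $\SR(h)=R^*$ has $\AR(h)\to1$.
\end{propo}
Both statements are proved in Section~\ref{sec:pf-small}.

\subsection{The sharp condition on the weight matrix}
When $J=\infty$, no condition on $\tau$ alone suffices. We now show how $\tau$ must be balanced against the condition number. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\tau,\kappa)=\sup\Big\{\E[v(g)]:\ v\in C_c^\infty(\R),\ \ \|v\|_2^2+\|v'\|_2^2\le\kappa^2,\ \ \|\vph'v\|_p\le\tau\Big\}.
\end{equation}
Here $v$ describes an attack that moves each entry $\xi_i$ in proportion to $v(\xi_i)$. The objective is the resulting change of the score. The first constraint makes the attack hard to detect, and the second is the adversary's budget.

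We call $\vph$ \emph{regular} if it is strictly increasing and $C^1$, and $\R$ splits into finitely many intervals on each of which $\vph'/\gamma$ is monotone. The last requirement says that the density of $\vph(g)$ is piecewise monotone.

\begin{thm}\label{thm:cond}
Let $\vph$ be regular.
\begin{itemize}
\item[(a)] Every instance satisfies $\Delta\le C\Lambda(\tau,\kappa)^{1/3}$.
\item[(b)] For any sequences $\tau_j>0$ and $\kappa_j\ge2$ there are instances with $(\tau,\kappa)=(\tau_j,\kappa_j)$, $\smin(W)\to\infty$ and $d/k\to\infty$ that have the following properties. If $\liminf\Lambda(\tau_j,\kappa_j)>0$, then $\liminf\Delta>0$. If $\Lambda(\tau_j,\kappa_j)\to\infty$, then the tradeoff is complete.
\end{itemize}
Hence given values of $(\tau,\kappa)$, with $\kappa\ge2$, guarantee a vanishing tradeoff if and only if $\Lambda(\tau,\kappa)\to0$.
\end{thm}
We refer to Section~\ref{sec:pf-cond} for the proof. The two parts match because the classifier in (a) is built from the convex dual of the attack problem \eqref{eq:Lambda}. The next corollary, proved in Section~\ref{sec:pf-table}, makes the condition explicit.

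\begin{coro}\label{cor:table}
Let $\vph$ be regular and $\kappa\ge2$. If $\kappa$ stays bounded, then $\Lambda(\tau,\kappa)\to0$ if and only if $\tau\to0$. For the maps below and arbitrary $\kappa\ge2$, we have $\Lambda(\tau,\kappa)\to0$ if and only if $\tau L(\kappa)\to0$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
\vph(t)&\rho&L(\kappa)\text{ if }\rho<0&L(\kappa)\text{ if }\rho=0&L(\kappa)\text{ if }\rho>0\\\hline
\sign(t)|t|^a,\ a\ge1&a-2+1/p&1&(\log\kappa)^{1/q}&\kappa^{2\rho/3}\\
\Phi(\lambda t),\ \lambda>0&\lambda^2-1/q&1&(\log\kappa)^{1/(2q)}&\kappa^{2\rho}(\log\kappa)^{-3\rho/2-1/(2q)}
\end{array}
\]
\end{coro}

\noindent{\bf Example.} For $\vph(t)=t^3$ and $p=2$, the sharp condition is $\eps=o(\smin(W)^2/\smax(W))$. The map $\vph=\Phi$ makes every feature uniform on $[0,1]$ in the generalized linear model. Its sharp condition is $\tau\kappa/\log\kappa\to0$ for $p=2$, and $\tau\sqrt{\log\kappa}\to0$ for $p=\infty$.

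\subsection{How fast must the smallest singular value grow?}
The lower bounds above do not control the dimension. For power maps we can do so, and we obtain the threshold in the same parameters as \eqref{eq:JM}.

\begin{thm}\label{thm:power}
Let $\vph(t)=\sign(t)|t|^a$ with $\rho=a-2+1/p>0$, and put
\[
\Gamma(\eps,d,\sigma)=\frac{\eps\, d^{\frac12-\frac1p}}{\sigma}\bigg(\frac{\sqrt d}{\sigma}\bigg)^{\rho/2}.
\]
\begin{itemize}
\item[(a)] Every instance with $\smin(W)\ge\sigma$ satisfies $\Delta\le C\,\Gamma(\eps,d,\sigma)^{2/(6+3\rho)}$.
\item[(b)] Let $(\eps,d,\sigma)$ be any sequence with $\sigma\ge\max\{1,\eps d^{1/2-1/p}\}$ and $\Gamma(\eps,d,\sigma)\to\infty$. Then there are instances with budget $\eps$, ambient dimension $d$, $\smin(W)\ge\sigma$ and $k\le1+(\sqrt d/\sigma)^{1/2}$ for which the tradeoff is complete.
\end{itemize}
\end{thm}
The proof is given in Section~\ref{sec:pf-power}.

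\medskip\noindent{\bf Example.} Take $\vph(t)=t^3$, $p=2$ and $\eps=1$, so that $\Gamma=(d^{3/14}/\sigma)^{7/4}$. The tradeoff always vanishes when $\smin(W)\gg d^{3/14}$. On the other hand, there are models with $\smin(W)\ge d^{3/14-o(1)}$ and latent dimension at most $d^{1/7+o(1)}$ in which perturbations of norm one defeat every classifier.

\section{Conclusion}
We determined the range of validity of the singular value condition of \cite{JM}. It removes the tradeoff exactly when $1/\vph'$ has a finite Gaussian moment of order $q$. Beyond that range the conditioning of the weights matters, and a diverging ratio $d/k$ can coexist with a complete tradeoff. Our conditions are sharp over classes of weight matrices, and a particular matrix may do better. The classifiers in our upper bounds use the data distribution, and we make no claim about learning or computing them efficiently.

\appendix
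\section{Proof of theorems and technical lemmas}
We use two classical results. First, let $MF(u)$ be the supremum of the averages of $|F|$ over compact intervals containing $u$. The Hardy--Littlewood inequality states that $\int(MF)^r\le C_r\int|F|^r$ for $1<r<\infty$ \cite[Chapter I]{stein}. Second, Schur's inequality states that the entrywise product of positive semidefinite matrices satisfies $\|A\circ B\|\le(\max_iA_{ii})\|B\|$ in operator norm \cite[Chapter 5]{horn}.

\subsection{A lemma for the upper bounds}
\begin{lemma}\label{lem:sep}
Fix an instance. Let $f\in L^2(\gamma)$ and $H:\R\to[0,\infty]$ be Borel functions such that
\begin{equation}\label{eq:H}
|f(u)-f(u')|\le|\vph(u)-\vph(u')|\,\big(H(u)+H(u')\big)\qquad\text{for all }u\ne u'.
\end{equation}
For $p=\infty$ it is enough that
\begin{equation}\label{eq:Hinf}
|f(u)-f(u')|\le3\eps\big(H(u)+H(u')\big)\qquad\text{whenever }|\vph(u)-\vph(u')|\le3\eps.
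\end{equation}
Then $\Delta\le C(\mathcal E+\tau\|H\|_q)^{1/3}$, where
\[
\mathcal E=\min\Big\{\kappa\|f-\id\|_2,\ \frac{\sqrt d}{\smin(W)}\|f-\id\|_1\Big\}.
\]
\end{lemma}
\begin{proof}
We may assume $\E f(g)=0$, since centering $f$ at most doubles $\mathcal E$. Let $u=Wz$ and $\omega=W(W^\sT W)^{-1}\beta$. Then $s=\omega^\sT u$ and $\|\omega\|_{\ell_2}\le1/\smin(W)$. With the convention $0\cdot\infty=0$, define
\[
S(z)=\sum_i\omega_if(u_i),\qquad G(z)=\big\|(\omega_iH(u_i))_{i\le d}\big\|_{\ell_q},\qquad
Z_\pm=\{z:\pm(S(z)-b)>3\eps G(z)\}.
\]
If $\|\vph(Wz)-\vph(Wz')\|_{\ell_p}\le3\eps$, H\"older's inequality gives $|S(z)-S(z')|\le3\eps(G(z)+G(z'))$. So the sets $\vph(WZ_+)$ and $\vph(WZ_-)$ are at $\ell_p$ distance at least $3\eps$. Let $h=1$ at the points within distance $\eps$ of the first set, and $h=-1$ elsewhere. If $z\in Z_y$, then $h=y$ on all of $B_\eps(x)$. Put $Y=|S-s|+3\eps G$. We have $z\in Z_y$ whenever $y=\sign(s-b)$ and $|s-b|>Y$. Therefore
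\[
\Delta\le\prob(|s-b|\le Y).
\]

Let $\E_0$ denote expectation under $z\sim\normal(0,I_k)$, for which each $u_i$ is standard normal. By Jensen's inequality and $\|\omega\|_{\ell_q}\le d^{1/2-1/p}\|\omega\|_{\ell_2}$, we have $\eps\,\E_0G\le\tau\|H\|_q$. Also $\E_0|S-s|\le\|\omega\|_{\ell_1}\|f-\id\|_1$, with $\|\omega\|_{\ell_1}\le\sqrt d/\smin(W)$. Next, let $(c_j)_{j\ge1}$ be the coefficients of $f-\id$ in the orthonormal Hermite basis. The matrix $WW^\sT$ has unit diagonal, so Schur's inequality gives
\[
\E_0(S-s)^2=\sum_{j\ge1}c_j^2\,\omega^\sT(WW^\sT)^{\circ j}\omega\le\smax(W)^2\|\omega\|_{\ell_2}^2\sum_{j\ge1}c_j^2\le\kappa^2\|f-\id\|_2^2 .
\]
Hence $\E_0Y\le\mathcal E+3\tau\|H\|_q$.

In both label models $s$ has a bounded density, and the likelihood ratio of $z$ with respect to $\normal(0,I_k)$ has second moment at most $C$. The Cauchy--Schwarz and Markov inequalities give, for $t>0$,
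\[
\Delta\le\prob(|s-b|\le t)+\prob(Y>t)\le Ct+C(\E_0Y/t)^{1/2}.
\]
Optimizing over $t$ finishes the proof.
\end{proof}

\subsection{Lemmas for the lower bounds}\label{sec:lower}
Let $\xi$ be standard Gaussian on $\beta^\perp$, and let $X(t,\xi)=\vph(W(t\beta+\xi))$ be the feature vector with score $t$. We call an instance \emph{$(T,\zeta)$-erasable} if for each $t$ with $|t-b|\le T$ there is a random vector $\xi'\in\beta^\perp$, defined jointly with $\xi$, such that
\[
\TV(\xi',\xi)+\prob\big(\|X(t,\xi')-X(b,\xi)\|_{\ell_p}>\eps/2\big)\le\zeta .
\]

\begin{lemma}\label{lem:erase}
A sequence of $(T,\zeta)$-erasable instances with $T\to\infty$ and $\zeta\to0$ has a complete tradeoff. A $(T,1/4)$-erasable instance with $T>0$ satisfies
\[
\Delta\ge\tfrac14\min_\pm\E\big[|2\eta(s)-1|\,\mathbb I\{0<\pm(s-b)<T\}\big]>0 .
\]
\end{lemma}
\begin{proof}
Fix $h$ and define
\[
P_\pm=\prob\big(h\equiv\pm1\text{ on }B_{\eps/2}(X(b,\xi))\big),\qquad
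Q_\pm(t)=\prob\big(h\equiv\pm1\text{ on }B_{\eps}(X(t,\xi))\big).
\]
If $\|x-x_0\|_{\ell_p}\le\eps/2$, then $x\in B_{\eps/2}(x_0)\subset B_\eps(x)$. So for $|t-b|\le T$,
\[
Q_\pm(t)\le P_\pm+\zeta,\qquad\prob\big(h(X(t,\xi))=\pm1\big)\ge P_\pm-\zeta .
\]
Let $\zeta'=\zeta+\prob(|s-b|>T)$. The first inequality gives
\[
1-\AR(h)=\E[Q_y(s)]\le(1-R_0)(P_++P_-)+\zeta' .
\]
Note that $\E(2\eta-1)_+=\prob(y=1)-R^*$ and $\E(1-2\eta)_+=\prob(y=-1)-R^*$. The second inequality therefore gives
\[
\SR(h)-R^*=\E\big[|2\eta(s)-1|\,\mathbb I\{h(x)\ne\sign(s-b)\}\big]\ge(R_0-R^*)(P_++P_-)-\zeta' .
\]
Eliminating $P_++P_-$ proves \eqref{eq:complete}.

For the second claim, write $\AR(h)-R^*=\E[\max\{\eta,1-\eta\}-\eta Q_+-(1-\eta)Q_-]$, with all functions evaluated at $s$. Since $Q_++Q_-\le1$, the integrand is at least $|2\eta-1|(1-Q_\pm)\ge0$ on $\{\pm(s-b)>0\}$. For one of the two signs we have $P_\pm\le1/2$, and then $Q_\pm\le3/4$ on $[b-T,b+T]$.
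\end{proof}

\noindent{\bf The hard instances.} Given integers $n,m\ge1$ and a real $\kappa\ge2$, let $\alpha\in(0,\pi/2)$ solve $\cot(\alpha/2)=\kappa$. Let $k=n+1$, let $\beta$ be the first basis vector, and let $W(n,m,\kappa)$ consist of $m$ stacked copies of the matrix $W_0$ in \eqref{eq:base}. Its rows are unit vectors. The extreme eigenvalues of $W_0W_0^\sT$ are $1\pm\cos\alpha$. So $W(n,m,\kappa)$ has condition number $\kappa$, ratio $d/k=m$, and
\begin{equation}\label{eq:smin}
\smin=\sqrt{2m/(1+\kappa^2)}\ge\sqrt m/\kappa .
\end{equation}
The first entry of \eqref{eq:base} is the same at $(t,\xi')$ and at $(b,\xi)$ if
\begin{equation}\label{eq:sum}
\frac1{\sqrt n}\sum_{i=1}^n(\xi_i'-\xi_i)=\theta,\qquad\text{where }\theta=(t-b)\tan\alpha .
\end{equation}
Since $\tan\alpha=2\kappa/(\kappa^2-1)$, we have $|\theta|\le3T/\kappa$ for $|t-b|\le T$. Under \eqref{eq:sum},
\begin{equation}\label{eq:dist}
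\|X(t,\xi')-X(b,\xi)\|_{\ell_p}=m^{1/p}\|\vph(\xi')-\vph(\xi)\|_{\ell_p}.
\end{equation}
When $\tau$ is prescribed, we define $\eps$ by \eqref{eq:JM}. Then $\eps\ge(\tau/\kappa)m^{1/p}(n+1)^{1/p-1/2}$ by \eqref{eq:smin}. So the distance \eqref{eq:dist} is at most $\eps/2$, for every $m$, provided that
\begin{equation}\label{eq:cost}
D:=n^{\frac12-\frac1p}\|\vph(\xi')-\vph(\xi)\|_{\ell_p}\le\frac{\tau}{3\kappa}.
\end{equation}

\noindent{\bf The attack.} For $v\in C_c^\infty(\R)$ let $\delta v(u)=uv(u)-v'(u)$. Gaussian integration by parts gives $\E[\delta v(g)]=0$ and $\|\delta v\|_2^2=\|v\|_2^2+\|v'\|_2^2$. Fix a smooth $\chi:\R\to[0,3]$ with bounded derivative and $\chi(t)=1/t$ for $t\ge1/2$. Define a vector field $V$ on $\R^n$ by
\[
V_i(\xi)=\frac{\chi(\bar v(\xi))\,v(\xi_i)}{\sqrt n},\qquad\bar v(\xi)=\frac1n\sum_{i=1}^nv(\xi_i).
\]
It is smooth and bounded, so it has a global flow $\Psi_\theta$. We take $\xi'=\Psi_\theta(\xi)$.

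\begin{lemma}\label{lem:flow}
Identity \eqref{eq:sum} holds if $\bar v\ge1/2$ along the trajectory from $\xi$ to $\xi'$. Moreover, for a constant $C_v$ depending only on $v$,
\[
\TV(\xi',\xi)\le|\theta|\big(3\|\delta v\|_2+C_v/\sqrt n\big).
\]
\end{lemma}
\begin{proof}
The first claim holds because $n^{-1/2}\sum_iV_i=\chi(\bar v)\bar v=1$ when $\bar v\ge1/2$. For the second, let $F\in C_c^\infty(\R^n)$ with $|F|\le1$. The group property of the flow and integration by parts give
\[
\frac{\mathrm d}{\mathrm d\theta}\E F(\Psi_\theta(\xi))=\E\langle\nabla(F\circ\Psi_\theta),V\rangle=\E\big[F(\Psi_\theta(\xi))\,(\langle\xi,V\rangle-\mathrm{div}\,V)\big].
\]
Hence $\TV(\xi',\xi)\le|\theta|\,\E|\langle\xi,V\rangle-\mathrm{div}\,V|$. Finally,
\[
\langle\xi,V\rangle-\mathrm{div}\,V=\frac{\chi(\bar v)}{\sqrt n}\sum_i\delta v(\xi_i)-\frac{\chi'(\bar v)}{n^{3/2}}\sum_iv(\xi_i)v'(\xi_i),
\]
and the variables $\delta v(\xi_i)$ are independent and centered.
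\end{proof}

\subsection{Proof of Theorem \ref{thm:moment}}\label{sec:pf-moment}
\noindent{\bf Part (a).} Assume $J<\infty$, and let $F=\gamma^{1/2}(\vph')^{-q/2}$, so that $\int F^2=J^q$. Take $u\ne u'$ with $|u'|\le|u|$, and let $I$ be the closed interval between them. We have $\gamma\ge\gamma(u)$ on $I$, and $|\vph(u)-\vph(u')|\ge\int_I\vph'$ because $\vph$ is increasing. Jensen's inequality gives
\[
\Big(\frac{|u-u'|}{|\vph(u)-\vph(u')|}\Big)^{q/2}\le\frac1{|I|}\int_I(\vph')^{-q/2}\le\frac{MF(u)}{\gamma(u)^{1/2}} .
\]
So \eqref{eq:H} holds with $f=\id$ and $H=((MF)^2/\gamma)^{1/q}$. The maximal inequality gives $\|H\|_q^q=\int(MF)^2\le CJ^q$, and Lemma~\ref{lem:sep} applies with $\mathcal E=0$.

\medskip\noindent{\bf Part (b).} We prove the following statement.
\begin{lemma}\label{lem:local}
Let $\vph$ be strictly increasing, $\tau>0$, $0<A<J\tau$ and $0<\zeta<1$. There are $n$ and $\kappa$ such that, for every $m$, the instance with matrix $W(n,m,\kappa)$ and parameter $\tau$ is $(A/27,\zeta)$-erasable.
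\end{lemma}
\begin{proof}
There is a bounded, compactly supported, measurable $v_0\ge0$ with $\E v_0(g)=1$ and $\|\vph'v_0\|_p<\tau/A$. Indeed, if $\vph'$ vanishes on a set of positive measure, take $v_0$ supported there. Otherwise, by $L^p$--$L^q$ duality, some $w\ge0$ has $\|w\|_p\le1$ and $\E[(w/\vph')(g)]>A/\tau$. Truncating and normalizing $w/\vph'$ then gives $v_0$.

By the law of large numbers we can fix $n$ such that, for $v=v_0$, the event
\begin{equation}\label{eq:event}
\bar v(\xi)>1/2,\qquad n^{-1/p}\big\|(\vph'(\xi_i)v(\xi_i))_{i\le n}\big\|_{\ell_p}<\tau/A
\end{equation}
has probability greater than $1-\zeta/2$. Mollifications of $v_0$ converge to it almost everywhere. Since $n$ is fixed and the inequalities are strict, Fatou's lemma yields $v\in C_c^\infty(\R)$ for which \eqref{eq:event} still has probability greater than $1-\zeta/2$. We use the flow of this $v$.

Put $T=A/27$ and let $\kappa\to\infty$, so that $|\theta|\le3T/\kappa\to0$. By Lemma~\ref{lem:flow}, $\TV(\xi',\xi)\to0$ uniformly in $\theta$. Almost surely $\vph$ is differentiable at every $\xi_i$. Hence, for almost every $\xi$ satisfying \eqref{eq:event}, there is $\theta_0(\xi)>0$ such that for $|\theta|\le\theta_0(\xi)$ we have $\bar v\ge1/2$ along the trajectory and $D\le3|\theta|\tau/A$. For $|\theta|\le3T/\kappa$ the last bound is at most $\tau/(3\kappa)$. So for large $\kappa$, both \eqref{eq:sum} and \eqref{eq:cost} hold for all $|t-b|\le T$ with probability at least $1-\zeta/2$.
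\end{proof}
Apply this lemma with $A_j=\min\{j,J\tau_j/2\}$ and $\zeta_j=1/(4j)$, and take $m\ge j\kappa^2$. Then $\smin(W)$ and $d/k$ diverge, and Lemma~\ref{lem:erase} gives both claims. \qed

\subsection{Proofs of Corollary \ref{cor:rows} and Proposition \ref{prop:bayes}}\label{sec:pf-small}
\begin{proof}[Proof of Corollary \ref{cor:rows}]
Suppose that the supremum is finite, and call it $\bar J^q$. For a row of norm $r_i>0$, construct $H_i$ as in Section~\ref{sec:pf-moment}, with the $\normal(0,r_i^2)$ density in place of $\gamma$. Then $\E_0H_i(u_i)^q\le C\bar J^q$. Zero rows have $\omega_i=0$ and can be ignored. The proof of Lemma~\ref{lem:sep}, with $f=\id$ and $H_i$ in coordinate $i$, gives $\Delta\le C(\bar J\tau)^{1/3}$.

Suppose that the supremum is infinite. Choose $r_j$ so that $\vph_j(t)=\vph(r_jt)/r_j$ has $\|1/\vph_j'\|_q>j^2$. Lemma~\ref{lem:local} gives an instance $(W,\beta,\eps)$ for $\vph_j$ that has $\tau=1/j$ and is $(j/27,1/(4j))$-erasable. Since $\vph(r_jWz)=r_j\vph_j(Wz)$, the instance $(r_jW,\beta,r_j\eps)$ for $\vph$ has the same two properties. Lemma~\ref{lem:erase}, which does not use the row norms, shows that the tradeoff is complete.
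\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
Let $W$ consist of $m$ copies of $I_k$, and let $\beta=(1,\dots,1)/\sqrt k$. Then $\kappa=1$ and $\tau=m^{-1/2}$. Choose $B$ such that $\vph$ varies by less than $m^{-1/2}$ on each of $(-\infty,-B]$ and $[B,\infty)$. For large $k$, with probability at least $1-1/m$ there are coordinates $z_i>B$ and $z_j<-B$. Increasing $z_i$ or decreasing $z_j$ by any amount keeps the features in $B_1(x)$, and gives $s-b$ either sign. If $\SR(h)=R^*$, then $h(\vph(Wz))=\sign(s-b)$ for almost all $z$. By Fubini's theorem, this identity holds almost everywhere on each coordinate line through almost every $z$. So $h$ takes both values on $B_1(x)$, and $\AR(h)\ge1-1/m$. Let $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cond}}\label{sec:pf-cond}
Write $\Lambda=\Lambda(\tau,\kappa)$. Testing \eqref{eq:Lambda} with multiples of one fixed bump function, and using $\E v(g)\le\|v\|_2$, we get
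\begin{equation}\label{eq:trivial}
c\min\{\tau,1\}\le\Lambda\le\kappa .
\end{equation}

\noindent{\bf Part (a).} Let $\psi=\vph'/\gamma$. We construct $f$ and $H$ for Lemma~\ref{lem:sep} in three steps. Throughout, $I$ is the closed interval between $u$ and $u'$.

\emph{Step 1: a consequence of regularity.} There is $r_0>0$ such that
\begin{equation}\label{eq:quasi}
\max_I\psi\le2\max\{\psi(u),\psi(u')\}\qquad\text{whenever }|\vph(u)-\vph(u')|\le r_0 .
\end{equation}
This is clear if $I$ contains none of the finitely many breakpoints of $\psi$. A breakpoint with $\psi>0$ has a neighborhood on which $\psi$ varies by a factor of at most two. A breakpoint with $\psi=0$ has a neighborhood on which $\psi$ is first nonincreasing and then nondecreasing. As $\vph$ is strictly increasing, for small $r_0$ any $I$ that contains a breakpoint lies in the corresponding neighborhood. This proves \eqref{eq:quasi}. Note also that $\psi$ vanishes only at breakpoints, since it cannot vanish on an interval.

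\emph{Step 2: duality.} Let $\mathcal X=L^p(\gamma)$ if $p<\infty$, and $\mathcal X=C_0(\R)$ if $p=\infty$. Give $L^2(\gamma)\times\mathcal X$ the norm $\max\{\|\cdot\|_2/\kappa,\|\cdot\|_p/\tau\}$. The linear functional $(\delta v,\vph'v)\mapsto\E v(g)$, for $v\in C_c^\infty(\R)$, has norm $\Lambda$. By the Hahn--Banach and Riesz theorems there are $f_0\in L^2(\gamma)$ and a signed measure $\nu$ such that
\[
\E v(g)=\E[f_0(g)\,\delta v(g)]+\int\vph'v\,\mathrm d\nu\qquad\text{for all }v\in C_c^\infty(\R).
\]
Here $\|f_0\|_2\le\Lambda/\kappa$. If $p=\infty$, then $|\nu|(\R)\le\Lambda/\tau$. If $p<\infty$, then $\nu$ has density $w\gamma$ with $\|w\|_q\le\Lambda/\tau$.

Let $f=\id-f_0$. Since $\E v(g)=\E[g\,\delta v(g)]$ and $\gamma\,\delta v=-(\gamma v)'$, the last display reads $-\int f\,(\gamma v)'=\int(\gamma v)\psi\,\mathrm d\nu$. So the distributional derivative of $f$ is the measure $\psi\nu$. The right-continuous version of $f$ therefore satisfies
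\begin{equation}\label{eq:BV}
|f(u)-f(u')|\le\int_I\psi\,\mathrm d|\nu| .
\end{equation}

\emph{Step 3: the function $H$.} Consider $u\ne u'$ with $|\vph(u)-\vph(u')|\le r_0$, labeled so that $\psi(u')\le\psi(u)$. Then $\psi\le2\psi(u)$ on $I$ by \eqref{eq:quasi}.

Let $p<\infty$. Define $F=(|w|\psi^{-1/q})\circ\vph^{-1}$ on the range of $\vph$, and $F=0$ elsewhere. A change of variables gives $\int F^q=\|w\|_q^q$. By \eqref{eq:BV},
\[
|f(u)-f(u')|\le\int_I|w|\vph'\le(2\psi(u))^{1/q}\int_{\vph(I)}F\le|\vph(u)-\vph(u')|\,H_1(u),
\]
where $H_1=(2\psi)^{1/q}\,(MF)\circ\vph$. Since $q>1$,
\[
\|H_1\|_q^q=2\int(MF)^q(\vph(u))\,\vph'(u)\,\mathrm du\le C\|w\|_q^q .
\]

Let $p=\infty$. Define
\[
H_1(u)=\frac{2\psi(u)}{3\eps}\,|\nu|\big(\{t:|\vph(t)-\vph(u)|\le3\eps\}\big).
\]
If also $|\vph(u)-\vph(u')|\le3\eps$, then \eqref{eq:BV} gives $|f(u)-f(u')|\le3\eps H_1(u)$. Fubini's theorem and $\psi\gamma=\vph'$ give $\|H_1\|_1\le4|\nu|(\R)$.

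In both cases $\tau\|H_1\|_q\le C\Lambda$. Put $H=H_1+|f|/r_0$. The second term covers the pairs with $|\vph(u)-\vph(u')|>r_0$, so \eqref{eq:H} holds for $p<\infty$ and \eqref{eq:Hinf} holds for $p=\infty$. Moreover $\|f\|_q\le1+\Lambda/\kappa\le2$ and $\mathcal E\le\Lambda$. Lemma~\ref{lem:sep} gives $\Delta\le C(\Lambda+\tau)^{1/3}$. As $\Delta\le1$, we may replace $\tau$ by $\min\{\tau,1\}$, and \eqref{eq:trivial} completes part (a).

\medskip\noindent{\bf Part (b).} Fix $\tau>0$, $\kappa\ge2$ and $0<\zeta<1$, and put $T=\zeta\Lambda/60$. By \eqref{eq:Lambda} there is $v\in C_c^\infty(\R)$ with
\[
\E v(g)=1,\qquad\|\delta v\|_2\le2\kappa/\Lambda,\qquad\|\vph'v\|_p\le2\tau/\Lambda .
\]
We use the flow of this $v$ and let $n\to\infty$. All error terms below are uniform in $|\theta|\le3T/\kappa$. Lemma~\ref{lem:flow} gives
\[
\TV(\xi',\xi)\le18T/\Lambda+o(1)=0.3\,\zeta+o(1).
\]
Each coordinate moves by $O(n^{-1/2})$. So $\bar v=1+o_P(1)$ along the whole trajectory, and \eqref{eq:sum} holds with probability tending to one. The function $\vph'v$ is uniformly continuous. Integrating along the trajectory therefore gives
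\[
|\vph(\xi_i')-\vph(\xi_i)|\le\frac{3|\theta|}{\sqrt n}\big(|\vph'(\xi_i)v(\xi_i)|+o(1)\big),
\]
uniformly in $i$ and $\xi$. By the law of large numbers (or directly, if $p=\infty$),
\[
D\le3|\theta|\big(\|\vph'v\|_p+o_P(1)\big)\le0.3\,\tau/\kappa+o_P(1).
\]
So \eqref{eq:cost} also holds with probability tending to one. Hence for large $n$ and every $m$, the instance with matrix $W(n,m,\kappa)$ and parameter $\tau$ is $(\zeta\Lambda/60,\zeta)$-erasable. Take $\zeta_j=\min\{1/4,\Lambda(\tau_j,\kappa_j)^{-1/2}\}$ and $m\ge j\kappa_j^2$, and apply Lemma~\ref{lem:erase}. \qed

\subsection{Proof of Corollary \ref{cor:table}}\label{sec:pf-table}
For Lipschitz $f$ and $v\in C_c^\infty(\R)$ we have $\E v(g)=\E[(g-f(g))\,\delta v(g)]+\E[f'(g)v(g)]$. Hence
\begin{equation}\label{eq:weak}
\Lambda(\tau,\kappa)\le\kappa\|f-\id\|_2+\tau\|f'/\vph'\|_q .
\end{equation}
By \eqref{eq:trivial}, $\Lambda\to0$ always implies $\tau\to0$. For bounded $\kappa$, take $f(u)=\int_0^u\mathbb I\{\vph'>r\}$. Then $\|f'/\vph'\|_q\le1/r$, and $\|f-\id\|_2\to0$ as $r\to0$, which proves the converse. If $\rho<0$, then $J<\infty$, and $f=\id$ proves the converse.

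Now let $\rho\ge0$. For all large $K$ we will find $f$ and $v$, with $\E v(g)=1$, such that
\begin{equation}\label{eq:pair}
\|f-\id\|_2\le\frac CK,\qquad\|f'/\vph'\|_q\le CL(K),\qquad\|\delta v\|_2\le CK,\qquad\|\vph'v\|_p\le\frac C{L(K)} .
\end{equation}
Then \eqref{eq:Lambda} and \eqref{eq:weak} give $c\min\{\kappa/K,\tau L(K)\}\le\Lambda\le C(\kappa/K+\tau L(K))$. Take $K=A\kappa$, where $A$ is an arbitrarily large constant. Since $L(A\kappa)\asymp L(\kappa)$ for fixed $A$, the corollary follows. Below, $v_0\ge0$ is a fixed nonzero smooth function supported in $[-1,1]$, and $v$ is always normalized to have mean one.

\emph{Power maps.} Let $r=K^{-2/3}$ and take $f=f_r$, where
\begin{equation}\label{eq:fr}
f_r(u)=\vph(u)H_r(u),\qquad H_r(u)=\max\{|u|,r\}^{1-a}.
\end{equation}
Then $|f_r-\id|\le r\,\mathbb I_{[-r,r]}$ and $0\le f_r'/\vph'\le H_r$. We have $\|H_r\|_q\le Cr^{-\rho}$ if $\rho>0$, and $\|H_r\|_q\le C\log^{1/q}(1/r)$ if $\rho=0$. This gives the first two bounds in \eqref{eq:pair}.

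If $\rho>0$, take $v\propto v_0(u/r)$. It has height of order $1/r$, so $\|\delta v\|_2\le Cr^{-3/2}$ and $\|\vph'v\|_p\le Cr^{a-2+1/p}=Cr^\rho$. If $\rho=0$, take $v\propto u^{-1}(\vartheta(u)-\vartheta(u/r))\,\mathbb I\{u>0\}$, where $\vartheta$ is smooth and nonincreasing, equal to one on $[0,1]$ and zero on $[2,\infty)$. The normalizing constant has order $\log(1/r)$. So $\|\delta v\|_2\le Cr^{-3/2}$, and $\vph'v\le Cu^{-1/p}/\log(1/r)$ on the support $[r,2]$. Hence $\|\vph'v\|_p\le C\log^{-1/q}(1/r)$.

\emph{Probit maps.} Define $B$ by $K=B^{3/2}e^{B^2/4}$, so that $B\asymp\sqrt{\log K}$. Then $L(K)\asymp B^{-1/q}e^{\rho B^2/2}$ if $\rho>0$, and $L(K)\asymp B^{1/q}$ if $\rho=0$. Let $f$ be the identity clipped to $[-B,B]$. Then
\[
\|f-\id\|_2^2\le C\gamma(B)B^{-3}\le CK^{-2},\qquad
\|f'/\vph'\|_q^q\le C\int_{-B}^Be^{q\rho u^2/2}\,\mathrm du\le CL(K)^q .
\]
If $\rho>0$, take $v\propto v_0(B(u-B))$. Both $\gamma$ and $\vph'$ vary by bounded factors on its support, and its height has order $B/\gamma(B)$. So $\|\delta v\|_2\le CB^{3/2}\gamma(B)^{-1/2}\le CK$, and $\|\vph'v\|_p\le C\vph'(B)(B/\gamma(B))^{1/q}\le C/L(K)$. If $\rho=0$, take $v\propto v_0(2u/B)/\gamma(u)$, whose normalizing constant has order $B$. From $\delta v=-(\gamma v)'/\gamma$ we get $\|\delta v\|_2\le Ce^{B^2/16}\le CK$. Since $\vph'\propto\gamma^{1/q}$, we also get $\|\vph'v\|_p\le CB^{1/p-1}=CB^{-1/q}$. \qed

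\subsection{Proof of Theorem \ref{thm:power}}\label{sec:pf-power}
Put $N=\sqrt d/\sigma$ and $\tau_0=\eps d^{1/2-1/p}/\sigma$. Then $\Gamma=\tau_0N^{\rho/2}$ and $\eps=\tau_0d^{1/p}/N$.

\medskip\noindent{\bf Part (a).} Take $f_r$ and $H_r$ from \eqref{eq:fr}, with any $r>0$. The function $f_r\circ\vph^{-1}$ is odd, and on $[0,\infty)$ it equals the concave function $\min\{r^{1-a}t,t^{1/a}\}$. For $u\ne u'$ with $|u'|\le|u|$, it follows that
\[
\frac{|f_r(u)-f_r(u')|}{|\vph(u)-\vph(u')|}\le\frac{2f_r(u)}{\vph(u)}=2H_r(u).
\]
Indeed, for equal signs this is concavity. For opposite signs the numerator is at most $2|f_r(u)|$ and the denominator is at least $|\vph(u)|$. So \eqref{eq:H} holds with $H=2H_r$. For all $r>0$ we have $\|f_r-\id\|_1\le Cr^2$ and $\|H_r\|_q\le Cr^{-\rho}$. Lemma~\ref{lem:sep} gives $\Delta\le C(Nr^2+\tau_0r^{-\rho})^{1/3}$. With $r^{2+\rho}=\tau_0/N$, both terms in the parentheses equal $\Gamma^{2/(2+\rho)}$.

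\medskip\noindent{\bf Part (b).} Since $\tau_0\le1$ and $\Gamma\to\infty$, we have $N\to\infty$. Let
\[
n=\lfloor\sqrt N\rfloor,\qquad m=\lfloor d/(n+1)\rfloor,\qquad\kappa_0=\sqrt m/\sigma .
\]
As $\sigma\ge1$, we have $n\le d^{1/4}$. So $m\asymp d/n$ and $\kappa_0\asymp N/\sqrt n\asymp n^{3/2}\to\infty$. Take $W(n,m,\kappa_0)$ and append copies of its first row until there are $d$ rows. This does not decrease the smallest singular value, so $\smin(W)\ge\sigma$ by \eqref{eq:smin}. Identity \eqref{eq:dist} still holds under \eqref{eq:sum}.

Let $A=\min\{n,\Gamma^{1/(2a)}\}$, which tends to infinity, and put $T=\sqrt A$ and $r=A/n\le1$. Let $i$ be the first index with $|\xi_i|\le r$. It exists with probability at least $1-e^{-cA}$. We obtain $\xi'$ by adding $\theta\sqrt n$ to $\xi_i$, so that \eqref{eq:sum} holds. If there is no such index, we set $\xi'=\xi$. For $|t-b|\le T$ the displacement satisfies
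\[
|\theta|\sqrt n\le3T\sqrt n/\kappa_0\le CT/n=Cr/\sqrt A ,
\]
which is eventually at most $r$.

Given $i$ and the other coordinates, $\xi_i$ is a standard normal variable conditioned to lie in $[-r,r]$. Its density is unimodal and at most $C/r$. Translating it by $\theta\sqrt n$ therefore changes its law by at most $C|\theta|\sqrt n/r$ in total variation. Averaging over the conditioning gives $\TV(\xi',\xi)\le C/\sqrt A$.

Both $\xi_i$ and $\xi_i'$ lie in $[-2r,2r]$. By \eqref{eq:dist},
\[
\frac{\|X(t,\xi')-X(b,\xi)\|_{\ell_p}}{\eps}\le\frac{C(d/n)^{1/p}(A/n)^a}{\tau_0d^{1/p}/N}\le\frac{CA^a}{\tau_0N^{\rho/2}}\le\frac{C}{\sqrt\Gamma}\longrightarrow0 .
\]
So the instances are eventually $(\sqrt A,\ C/\sqrt A+e^{-cA})$-erasable, and Lemma~\ref{lem:erase} shows that the tradeoff is complete. \qed

\end{document}
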